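# A short proof that local search for generalized graph coloring is PLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized graph coloring problem asks for a $k$-coloring of an edge-weighted graph in which the monochromatic edges have minimum total weight. Vredeveld and Lenstra deduced from the Schäffer–Yannakakis theorem on max cut that this problem is PLS-complete for the FLIP, $m$-FLIP and VD-FLIP neighborhoods. We give a short proof, for all fixed $k\ge 2$ and $m\ge 1$, that starts from the definition of PLS. We also show that the weights may be taken positive and that, for FLIP, the reduction is tight.

*Keywords:* Graph coloring; Local search; Max cut; PLS-completeness

## 1. Introduction

Let $G=(V,E)$ be a graph with edge weights $w:E\to\mathbb Z$, and let $k\ge2$. The *cost* of an assignment of $k$ colors to the vertices is the total weight of the edges whose two ends receive the same color. The *generalized graph coloring problem* (GGCP), which goes back to Carlson and Nemhauser [1], is to minimize this cost. We write $k$-GGCP when $k$ is fixed. The 2-GGCP is a restatement of max cut.

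Local search settles for a coloring that no neighboring coloring improves. Vredeveld and Lenstra [13, Theorem 6] showed that, for three natural neighborhoods, finding such a coloring is complete for the class PLS of Johnson et al. [6]. The difficult part of their argument is the theorem of Schäffer and Yannakakis [12] that max cut is PLS-complete under single flips. That theorem is proved by means of gate gadgets that can both compute and be reset, with weights graded along a circuit. Later reductions build on these gadgets to obtain stronger results: Elsässer and Tscheuschner [2] reach maximum degree five, using fourteen types of components, and Fotakis et al. [4] treat a vertex-weighted variant.

In this note, we prove the theorem of Vredeveld and Lenstra without gate gadgets and without assuming that any problem is PLS-complete. We represent a partial evaluation of a circuit as a stack. A single product, depending on the heights of two stacks, decides when a computation is erased and when it is rebuilt. The proof occupies Sections 3 and 4. Sections 5 and 6 are not needed for it; they recover two further features of [12], positive weights and tightness. Our graphs are dense, so we do not recover the degree bound of [2].

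Several ingredients are borrowed. Letting two copies of a circuit take turns is an idea of Krentel [8], also used in [2,4]. Using local assignments as vertices, and disagreements as conflicts, is familiar from Feige et al. [3]. Computation traces with a progress counter appear in [14], for a different local search problem. The passage from quadratic functions to cuts is classical [5], and a clique is used to absorb surplus colors in [13]. What we add is the pair of functions (2) and (3), which replaces the gadgets and their control mechanism.

## 2. Neighborhoods and reductions

We use the neighborhoods of [13]. A FLIP move recolors one vertex, and an $m$-FLIP move recolors at most $m$ vertices, where $m\ge1$ is fixed. VD-FLIP is a variable-depth search in the manner of Kernighan and Lin [7]. It performs $|V|$ flips, each time making a best flip of a vertex not yet flipped, and the best of the $|V|$ colorings so obtained is the neighbor. Ties are broken by fixed orderings. Since the first of these colorings is a best FLIP neighbor, *a local optimum for any of the three neighborhoods is FLIP-optimal*.

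A local search problem is in PLS if its solutions are strings of polynomial length, recognizable in polynomial time, and if in polynomial time one can produce an initial solution, compute the integer value of a solution, and find a better neighbor or report that there is none. The GGCP is in PLS for each of the three neighborhoods. This remains so if $k$ is part of the input, as unused colors are interchangeable. A *PLS reduction* consists of two polynomial-time maps. One transforms instances. The other takes solutions of the new instance back to solutions of the old one, and takes local optima to local optima.

Fix an instance $I$ of a problem in PLS. By padding, we may assume that its solutions lie in $\{0,1\}^n$ with $n\ge 1$. If $x$ is a solution, let $p(x)$ be its value, negated in the case of minimization and shifted so as to be positive. Let $f(x)$ be the better neighbor found for $x$, or $x$ itself if there is none. For any other string $x$, let $p(x)=0$ and let $f(x)$ be the initial solution. Then

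$$p(f(x))\le p(x)\iff x\text{ is a local optimum of }I. \tag{1}$$

The only outside fact that we use is that a polynomial-time algorithm, restricted to inputs of a given length, can be converted in polynomial time into a Boolean circuit with gates of fan-in at most two [9]. We thus obtain a circuit $C$ that computes $p$ and $f$. Number its gates $1,\dots,N$ in topological order. After inserting copy gates, we may assume that

- the first $n$ gates copy the input $x$;
- the last $n$ gates output $f(x)$ and feed no other gate;
- the bits of $p(x)$ are the outputs of distinct gates in between.

A *wire* is an input of $C$ or the output of a gate.

Polynomials in binary variables are always written in multilinear form. We let $\|F\|$ denote the sum of the absolute values of the coefficients of $F$, so that any two values of $F$ on binary vectors differ by at most $\|F\|$. A *local minimum* of $F$ is a binary vector at which no change of a single coordinate decreases $F$.

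## 3. Two stacks and a quadratic function

Take two copies $C_0$ and $C_1$ of $C$ and join them in a ring: the output wires of the last $n$ gates of each copy are identified with the input wires of the other. No other wires are shared.

A *card* for a gate is an assignment of bits to its input wires and its output wire that obeys the gate. Each gate has at most four cards. The *level* $\ell(\gamma)$ of a card $\gamma$ is the number of its gate. Two cards *clash* if they give different values to some wire. In particular, distinct cards for the same gate clash.

The *run* of $C_i$ on $x$ consists of the $N$ cards that record the evaluation of $C_i$ on input $x$. A *stack* consists of the first $j$ cards of a run, for some $0\le j\le N$. If $j\ge n$, the stack determines $x$, which we call its *input*. A clash-free set of cards of $C_i$ whose levels are $1,\dots,j$ is a stack: choose $x$ to agree with the cards on the input wires, and use induction on the level.

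A *state* consists of an arbitrary set $X_0$ of cards of $C_0$, an arbitrary set $X_1$ of cards of $C_1$, and a bit $s$. We regard it as a binary vector, with one coordinate for each card and one for $s$. A state is *legal* if $X_0$ and $X_1$ are stacks and there is no clash between them. Let $\kappa$ be the number of clashing pairs in $X_0\cup X_1$, and define the *penalty*

$$P=4N\kappa+\sum_{i=0}^{1}\left(\sum_{\gamma\in X_i}\ell(\gamma)-\binom{|X_i|+1}{2}\right). \tag{2}$$

This is a quadratic polynomial with integer coefficients.

**Lemma 1.** *In a legal state, $P=0$. In any other state, some card can be removed so that $P$ decreases.*

**Proof.** The first claim is immediate. Removing $\gamma$ from $X_i$ changes the $i$th bracket in (2) by $|X_i|-\ell(\gamma)$, which is less than $4N$. Hence, removing a card that takes part in a clash decreases $P$. If there is no clash, the cards in each $X_i$ have distinct levels. If the state is nevertheless illegal, then for some $i$ these levels are not $1,\dots,|X_i|$. The highest card $\gamma$ of $X_i$ then has $\ell(\gamma)>|X_i|$, and its removal decreases $P$. $\square$

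Give a card the value $2^t$ if it sets the output of the gate for bit $t$ of $p$ to 1, and give all other cards the value 0. Let $\pi(X)$ be the total value of the cards in $X$. A stack $X$ with input $x$ and at least $N-n$ cards has $\pi(X)=p(x)$.

We call $A=X_s$ the *active* set and $B=X_{1-s}$ the *passive* set, and we write $a=|A|$ and $b=|B|$. The *reward* is

$$R=(2a-2N+1)(b+1)+4N^2\pi(A). \tag{3}$$

For a legal state, we read off three facts.

(i) Adding a card to $A$ increases $R$.

(ii) Adding a card to $B$ increases $R$ if $a=N$, and decreases $R$ if $a<N$.

(iii) Changing $s$, which exchanges the roles of $A$ and $B$, changes $R$ by

$$\Delta=(2N+1)(b-a)+4N^2\bigl(\pi(B)-\pi(A)\bigr). \tag{4}$$

Identity (4) holds in every state, and it is *linear* in the card variables, because the term $2ab$ cancels. Therefore

$$R=R|_{s=0}+s\,\bigl(R|_{s=1}-R|_{s=0}\bigr)$$

is a quadratic polynomial. So is

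$$Q=(\|R\|+1)P-R .$$

It has at most $8N+1$ variables, and its integer coefficients can be computed from $I$ in polynomial time.

**Lemma 2.** *Every local minimum of $Q$ is a legal state in which $A$ is the run on a local optimum of $I$.*

**Proof.** Any move that decreases $P$ decreases $Q$, so the state is legal by Lemma 1. As $Q=-R$ on legal states, no move to another legal state increases $R$.

Suppose that $a<N$. If $B$ is nonempty, we can remove its highest card. If $B$ is empty, we can extend $A$ by one card. Both moves preserve legality, and they increase $R$ by (ii) and (i), respectively. Hence $a=N$, and $A$ is the run on some $x$.

The cards of $A$ put $y=f(x)$ on the input wires of the passive copy. Since $B$ does not clash with $A$, it consists of the first $b$ cards of the run on $y$. The first $N-n$ cards of that run share no wires with $A$ other than those input wires, so none of them clashes with $A$. If $b<N-n$, we could thus extend $B$ legally, which increases $R$ by (ii). Hence $b\ge N-n$ and $\pi(B)=p(y)$.

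Finally, changing $s$ preserves legality, so (4) gives

$$0\ge\Delta\ge-(2N+1)N+4N^2\bigl(p(y)-p(x)\bigr).$$

As $(2N+1)N<4N^2$ and $p$ is integral, $p(y)\le p(x)$. By (1), $x$ is a local optimum of $I$. $\square$

## 4. Locally optimal colorings are hard to find

It remains to express a quadratic polynomial as the cost of a coloring. Let

$$F(z)=q_0+\sum_{i=1}^r q_iz_i+\sum_{i<j}q_{ij}z_iz_j$$

have integer coefficients, and put $q_{ji}=q_{ij}$. Write $[z_i=z_j]$ for the indicator of $z_i=z_j$. Since $2z_iz_j=[z_i=z_j]+z_i+z_j-1$ for binary variables,

$$2F(z)=\text{constant}+\sum_{i<j}q_{ij}[z_i=z_j]+\sum_i\lambda_iz_i,\qquad \lambda_i=2q_i+\sum_{j\ne i}q_{ij}. \tag{5}$$

The graph $G_F$ has vertices $1,\dots,r$ and $k$ *anchors* $t_0,\dots,t_{k-1}$. Its edges come in three groups.

1. Edge $\{i,j\}$ has weight $q_{ij}$, edge $\{i,t_1\}$ has weight $\max(\lambda_i,0)$, and edge $\{i,t_0\}$ has weight $\max(-\lambda_i,0)$.
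2. Each edge $\{i,t_h\}$ with $h\ge2$ has weight one more than the total absolute weight of group 1.
3. Each edge between two anchors has weight one more than the total absolute weight of groups 1 and 2.

Call a coloring *standard* if the anchors have distinct colors and each vertex $i$ has the color of $t_0$ or of $t_1$. Such a coloring *encodes* the binary vector $z$ for which $i$ has the color of $t_{z_i}$. By (5), its cost is $2F(z)$ plus a constant.

**Lemma 3.** *Every FLIP-optimal coloring of $G_F$ is standard and encodes a local minimum of $F$.*

**Proof.** If two anchors share a color, some color is used by no anchor, and moving one of the two to it lowers the cost. So the anchors use all $k$ colors. If vertex $i$ has the color of $t_h$ with $h\ge2$, moving it to the color of $t_0$ lowers the cost. So the coloring is standard. Any change of one coordinate of $z$ is now a flip to another standard coloring, and hence it does not decrease $F$. $\square$

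**Theorem 1.** *For all fixed $k\ge2$ and $m\ge1$, the $k$-GGCP is PLS-complete for each of the neighborhoods FLIP, $m$-FLIP and VD-FLIP. The same holds for the GGCP.*

**Proof.** Membership in PLS was noted in Section 2. Map an instance $I$ of any problem in PLS to $G_Q$. If a coloring encodes a legal state whose active stack is the run on a solution $x$ of $I$, map it back to $x$. Map every other coloring to the initial solution. A local optimum for any of the three neighborhoods is FLIP-optimal, so by Lemmas 3 and 2 it is mapped to a local optimum of $I$. The GGCP contains the 2-GGCP as a special case. $\square$

## 5. Weights may be taken positive

The only negative weights in $G_F$ are the negative coefficients $q_{ij}$. We remove them by doubling the variables and carrying out each flip in two halves. Related devices are used for balanced partitions by Schäffer and Yannakakis [12] and by Manthey et al. [10].

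Replace $z_i$ by two binary variables $u_i$ and $v_i$, and put

$$z_i=\tfrac12(1+u_i-v_i),\qquad d=r-\sum_i(u_i+v_i).$$

Then $4F(z)$ is a quadratic polynomial in $(u,v)$ with integer coefficients. Let $L$ be the sum of their absolute values, and define

$$H=4F(z)+d+L\,d(d-1),\qquad F^+=H+(\|H\|+1)\sum_iu_iv_i .$$

The term $L\,d(d-1)$ contributes $2L$ to the coefficient of every product of two distinct variables. Hence, all quadratic coefficients of $F^+$ are nonnegative. Call $(u,v)$ *complete* if $u_i+v_i=1$ for all $i$. In that case $z=u$ is binary and $F^+=4F(z)$.

**Lemma 4.** *Every local minimum of $F^+$ is complete, and the corresponding $z$ is a local minimum of $F$.*

**Proof.** If $u_i=v_i=1$, setting $u_i$ to 0 decreases $F^+$. So there is no such $i$, and $d$ is the number of indices with $u_i=v_i=0$, that is, with $z_i=\frac12$.

Suppose that $i$ is such an index. As $F$ is affine in $z_i$, we can set one of $u_i,v_i$ to 1 without increasing $F(z)$. This decreases $d+L\,d(d-1)$, and hence $F^+$. Thus $(u,v)$ is complete.

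Now suppose that changing $z_i$ decreases $F$, necessarily by at least 1. Setting $u_i=v_i=0$ moves $z_i$ halfway, so it decreases $4F(z)$ by at least 2, while $d+L\,d(d-1)$ rises from 0 to 1. This single change decreases $F^+$, a contradiction. $\square$

**Theorem 2.** *Theorem 1 remains true when all edge weights are required to be positive.*

**Proof.** Use $G_{Q^+}$ in place of $G_Q$, delete the edges of weight 0, and apply Lemmas 3, 4 and 2 in turn. $\square$

For $k=2$ and the FLIP neighborhood, this is the PLS-completeness of max cut proved in [12].

## 6. Iterative improvement may be slow

Following [12], a PLS reduction is *tight* if each transformed instance has a set $\mathcal S$ of solutions with three properties.

- $\mathcal S$ contains all local optima.
- For each solution of $I$, a preimage in $\mathcal S$ can be found in polynomial time.
- If a sequence of improving moves leads from one member of $\mathcal S$ to another without meeting $\mathcal S$ in between, then the image of the second equals that of the first or is a better neighbor of it.

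Call a state *full* if it is legal and $a=N$. The *input* of a full state is that of its active stack.

**Lemma 5.** *Suppose that a sequence of moves, each changing one coordinate and decreasing $Q$, starts in a full state with input $x$. Then the next full state on it has input $x$ or $f(x)$.*

**Proof.** Repeated use of Lemma 1 shows that $P\ge1$ in every illegal state. Hence, all states in the sequence are legal, and every move increases $R$. The first move cannot change $A$, by (i). If it changes $B$, the new state is full with input $x$.

Otherwise the first move changes $s$. Since $b\le a$, (4) yields $\pi(B)>\pi(A)\ge0$. So $B$ has more than $n$ cards, and its input is $f(x)$. This stack now becomes active. Until it has $N$ cards, (i) and (ii) allow it only to grow and the other stack only to shrink. The gain $\Delta$ from changing $s$ back is negative after the first move and can therefore only decrease. Hence, the next full state has input $f(x)$. $\square$

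**Theorem 3.** *For the FLIP neighborhood, the reduction of Theorem 2 is tight.*

**Proof.** Let $\mathcal S$ consist of the standard colorings of $G_{Q^+}$ that encode a complete pair $(u,v)$ whose vector $z$ is a full state. It contains all local optima, by Lemmas 3, 4 and 2. A solution $x$ of $I$ has a preimage in $\mathcal S$: take $s=0$, let $X_0$ be the run on $x$, and let $X_1$ be empty.

Consider improving flips that start in $\mathcal S$. They keep the coloring standard, since any other flip makes an edge of group 2 or 3 monochromatic and raises the cost. They never produce $u_i=v_i=1$, by the choice of the last term of $Q^+$. Nor do they raise $d$ from 1 to 2, which costs $2L+1$ and saves at most $L$. So $d$ alternates between 0 and 1, and each pair of flips from one complete pair to the next changes one coordinate of $z$ and decreases $Q$.

By Lemma 5, consecutive members of $\mathcal S$ have inputs $x$ and $x'\in\{x,f(x)\}$. If $x$ is a solution of $I$, then $x'$ is $x$ or a better neighbor of $x$. If it is not, both colorings are mapped to the initial solution. $\square$

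We end with an example. Let the solutions of $I$ be the integers $0,\dots,2^n-1$, with $p(x)=x+1$ and $f(x)=\min(x+1,2^n-1)$. A circuit with $O(n)$ gates computes both functions, so for fixed $k$ the graph $G_{Q^+}$ has $O(n)$ vertices and positive weights of $O(n)$ bits. Start from a coloring in $\mathcal S$ with input 0. Every sequence of improving flips that ends in a FLIP-optimal coloring passes through all $2^n$ inputs, and so has length at least $2^n-1$. Such behavior was first established for max cut in [12], and Michel and Scott [11] give a simple example of maximum degree four. As in [13], we make no claim of tightness for $m$-FLIP with $m\ge2$ or for VD-FLIP.

## References

[1] R.C. Carlson, G.L. Nemhauser, Scheduling to minimize interaction cost, *Oper. Res.* 14 (1966) 52–58.

[2] R. Elsässer, T. Tscheuschner, Settling the complexity of local max-cut (almost) completely, in: *Proceedings of ICALP 2011*; arXiv:1004.5329.

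[3] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy, Interactive proofs and the hardness of approximating cliques, *J. ACM* 43 (1996) 268–292.

[4] D. Fotakis, V. Kandiros, T. Lianeas, N. Mouzakis, P. Patsilinakos, S. Skoulakis, Node-max-cut and the complexity of equilibrium in linear weighted congestion games, in: *Proceedings of ICALP 2020*, LIPIcs 168, Article 50.

[5] P.L. Hammer, Some network flow problems solved with pseudo-Boolean programming, *Oper. Res.* 13 (1965) 388–399.

[6] D.S. Johnson, C.H. Papadimitriou, M. Yannakakis, How easy is local search? *J. Comput. System Sci.* 37 (1988) 79–100.

[7] B.W. Kernighan, S. Lin, An efficient heuristic procedure for partitioning graphs, *Bell System Tech. J.* 49 (1970) 291–307.

[8] M.W. Krentel, Structure in locally optimal solutions, in: *Proceedings of the 30th IEEE Symposium on Foundations of Computer Science*, 1989, pp. 216–221.

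[9] R.E. Ladner, The circuit value problem is log space complete for P, *SIGACT News* 7 (1) (1975) 18–20.

[10] B. Manthey, N. Morawietz, J. van Rhijn, F. Sommer, Complexity of local search for Euclidean clustering problems, in: *Proceedings of ISAAC 2024*, LIPIcs 322, Article 48.

[11] L. Michel, A. Scott, Superpolynomial smoothed complexity of 3-FLIP in local max-cut, arXiv:2310.19594.

[12] A.A. Schäffer, M. Yannakakis, Simple local search problems that are hard to solve, *SIAM J. Comput.* 20 (1991) 56–87.

[13] T. Vredeveld, J.K. Lenstra, On local search for the generalized graph coloring problem, *Oper. Res. Lett.* 31 (2003) 28–34.

[14] On the complexity of low-depth total search problems, preprint, arXiv:2612.13413, 2026.
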